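# Information Distortion and the Critical Size of a Neural Code

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information distortion method rests on the expectation that a sensory channel carrying $I$ nats can be described by about $e^{I}$ response classes. We study when this is so. Suppose that the responses form an exponential family in $d$ stimulus features, with any number of neurons and any stimulus distribution. We show that $C_d\,e^{\lceil d/2\rceil L}\epsilon^{-d}$ classes retain, up to $\epsilon$, the mean of the information density clipped at $L$. Both exponents are optimal. For even $d$, large $L$ and small $\epsilon$, the bound is attained up to a factor depending only on $d$. For $d\le 2$ this determines the optimal information at every reproduction size within an absolute constant. In that case we also construct an exact dictionary of stimulus/response classes with entropy $I+O(\log(2+I))$. For $d\ge3$ the expectation fails: $e^I$ classes may retain only about $I/\lceil d/2\rceil$ nats. Finally, for any model closed under reweighting of stimuli and responses, we identify the worst case growth exponent of the critical size. It is measured against the peak information density, at vanishing relative distortion, and it equals a counting exponent of the model.

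## 1 Introduction

To read a neural code we must decide which activity patterns mean the same thing. A population of neurons produces far more patterns than any experiment can sample. A useful description is possible only if these patterns fall into a manageable number of classes.

The information distortion method of Dimitrov and Miller [8], a relative of the information bottleneck [19], looks for such classes. It quantizes the response $Y$ to a variable $Y_N$ with $N$ values so as to maximize the information $I(X;Y_N)$ about the stimulus $X$. Gedeon, Parker and Dimitrov [11] showed that an optimal quantizer can be taken deterministic, and gave algorithms to search for it. Their work is guided by a picture of the code as a dictionary with about $e^{I(X;Y)}$ nearly disjoint entries. In that picture the optimal information grows like $\log N$ up to a critical size $N_c\approx e^{I(X;Y)}$, and then stops growing. If this is right, the complexity of a code is set by the information it carries, however many neurons carry it.

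In [11] the picture is motivated by joint typicality. Typicality alone does not produce the classes. For long words from a memoryless source, Gács and Körner [10] and Wyner [21] showed that such a dictionary exists only in special cases. So some property of the channel is needed.

The known positive results restrict the alphabet or the regularity of the problem. For a finite stimulus set the distortion is $O(N^{-2/(|X|-1)})$ [14]; see also [2]. These bounds require $N$ exponential in $|X|$. For a fixed smooth family with $d$ parameters and $n$ independent observations, the mutual information is asymptotic to $\frac d2\log n$ [4, 5]. So is the length of an approximately sufficient statistic [13]. For two scalar variables with a log-concave joint density, Li and El Gamal [16] constructed a dictionary, in the sense of section 2.3, with entropy $I(X;Y)+O(1)$.

Here we treat channels whose log-likelihood depends on the stimulus through $d$ features, a standard model of population coding [17]. We assume no smoothness, no independence between neurons, and nothing about the stimulus distribution. The predicted law is true for $d\le2$, once fluctuations of the information density are accounted for. It fails for $d\ge3$. In general $\log N$ must be replaced by $(\log N)/\lceil d/2\rceil$, and this is sharp. We then find the corresponding exponent for arbitrary models closed under reweighting.

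The number $\lceil d/2\rceil$ comes from convex geometry. A polytope with $n$ facets in $\mathbf R^{d+1}$ can have on the order of $n^{\lceil d/2\rceil}$ vertices. For the same reason it governs the size of Bregman Voronoi diagrams [3]. Our main step is to represent the clipped posterior densities by a measure on hyperplanes in which every response has bounded depth. Matoušek's shallow cutting theorem [18] then supplies the classes.

In section 2 we introduce the information quantities and the model. Section 3 states the main results, and section 4 applies them to neural populations. The longer proofs are collected in section 5.

## 2 Background from Information Theory

### 2.1 Basic concepts

Logarithms are natural. Standard facts about entropy can be found in [7]. The symbols $C_d$ and $c_d$ denote positive constants which depend only on $d$ and may change from line to line.

Let $X$ and $Y$ take values in standard Borel spaces and have laws $\pi$ and $\nu$. We call their joint law a *channel*, and assume that it has a density $r(x,y)$ with respect to $\pi\times\nu$. The *information density* and the mutual information are

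$$i=\log r(X,Y),\qquad I=I(X;Y)=E\,i .$$

Since $r\log(1/r)\le 1/e$, the negative part of $i$ has mean at most $1/e$.

A *quantizer* $q(t|y)$ assigns to each response one of $N$ classes, possibly at random. Its output is $Y_N$. Its *information distortion* is [11]

$$D_I=I(X;Y)-I(X;Y_N)=E\;KL\big(p(\cdot|Y)\,\|\,p(\cdot|Y_N)\big). \tag{1}$$

We write $I_N$ for the supremum of $I(X;Y_N)$ over quantizers. The *critical size* at tolerance $\epsilon$ is

$$N_c(\epsilon):=\min\{N \mid I_N\ge I-\epsilon\}.$$

A quantizer with $N$ classes cannot take full advantage of pairs whose information density exceeds $\log N$. For $L\geq 0$ we therefore define the *clipped information*

$$J(L):=E\min\{i,L\}.$$

This function is nondecreasing and 1-Lipschitz. If $i$ is constant, which is the idealization behind typical sequences, then $J(L)=\min\{I,L\}$.

**Lemma 1** *For every channel and every $N$, we have $I_N\le J(\log N)+\log 2$.*

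**Proof.** Let $i'=\log\big(p(Y_N|X)/p(Y_N)\big)$. Summing over classes of positive probability,

$$E\,e^{i'-i}\le\sum_t\iint q(t|y)\frac{p(t|x)}{p(t)}\,d\pi(x)\,d\nu(y)=1,\qquad E\,e^{i'}\le E\frac1{p(Y_N)}\le N .$$

Hence $E\exp(i'-\min\{i,\log N\})\le2$. Jensen's inequality finishes the proof. □

We shall read the prediction of [11] as the statement that this bound is nearly attained.

### 2.2 Neural populations as exponential families

**Definition:** A channel *has $d$ features* if

$$r(x,y)=\exp\big(\langle a(x),s(y)\rangle-A(x)-b(y)\big) \tag{2}$$

for measurable maps $a,s$ into $\mathbf R^d$ and measurable real functions $A,b$. Throughout, $d\ge1$ and

$$\kappa:=\lceil d/2\rceil .$$

Any encoder of the form

$$p(dy|x)=\exp\big(\langle a(x),s(y)\rangle-A(x)\big)\,h(dy)$$

gives such a channel, for every stimulus distribution. The measure $h$ is arbitrary, so it can include interactions of any order between neurons. The features $a(x)$ can be nonlinear in the stimulus. A channel with $d$ features also has $d+1$ features, and the definition is symmetric in $X$ and $Y$. After deleting a null set we assume that $\int r(x,y)\,d\pi(x)=1$ for every $y$.

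### 2.3 Dictionaries

Within one entry of a dictionary all stimuli should be synonyms, and so should all responses. Once the entry is known, the response should say nothing more about the stimulus.

**Definition:** A *dictionary* is a random variable $W$ with countably many values, defined jointly with $(X,Y)$, such that $X$ and $Y$ are independent given $W$.

The infimum of $H(W)$ is the common entropy of [15]. It is an upper bound for Wyner's common information [21]. By data processing, $I(X;W)\ge I$ and $I(Y;W)\ge I$. Therefore, when $I$ is finite,

$$H(W)\ge I,\qquad \max\{H(W|X),H(W|Y)\}\le H(W)-I. \tag{3}$$

So a dictionary with entropy close to $I$ has the properties envisaged in [11]. It has effectively about $e^I$ entries, and each stimulus or response takes part in few of them.

## 3 The critical size

### 3.1 Quantizers

**Theorem 2** *Let the channel have $d$ features. For every $L\ge0$ and $0<\epsilon\le1$ there is a deterministic quantizer with*

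$$N\le C_d\,e^{\kappa L}\epsilon^{-d}\qquad\text{and}\qquad I(X;Y_N)\ge J(L)-\epsilon .$$

*In particular, if $i\le L$ almost surely, then $N_c(\epsilon)\le C_d\,e^{\kappa L}\epsilon^{-d}$.*

**Proof.** Section 5.2.

**Corollary 3** *For every channel with $d$ features and every $N$,*

$$J\Big(\frac{\log N}{\kappa}\Big)-C_d\;\le\; I_N\;\le\; J(\log N)+\log2 .$$

*If $d\le2$, then $|I_N-J(\log N)|$ is bounded by an absolute constant.*

**Proof.** Let $C\geq 1$ be the constant of Theorem 2. If $N\ge C$, take $\epsilon=1$ and $L=\kappa^{-1}\log(N/C)$, and use the Lipschitz property of $J$. If $N<C$, use $I_N\ge0$ and $J(L)\le L$. The upper bound is Lemma 1. □

The next result shows that neither exponent in Theorem 2 can be lowered.

**Theorem 4** *Fix $d\ge1$.*

1. *For every integer $n\ge2\kappa$ and every $\eta>0$ there is a finite channel with $d$ features such that $|I-\log(n/\kappa)|\le\eta$, $\;i\le I+\eta$, and*
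$$I_N\le\frac{\log N}{\kappa}+\log2\qquad\text{for all }N.$$
2. *For all sufficiently large $L$ and sufficiently small $\epsilon$, with thresholds depending only on $d$, there is a finite channel with $d$ features such that $i\le L$ and*
$$N_c(\epsilon)\ge c_d\,e^{\lfloor d/2\rfloor L}\epsilon^{-d}.$$

**Proof.** Section 5.4.

In part 1 the information density hardly exceeds its mean, so clipping plays no role. Yet already for $d=3$, a reproduction of size $e^I$ retains only about half of the information. For even $d$, part 2 matches Theorem 2 up to a constant factor.

### 3.2 Exact dictionaries

For dictionaries no clipping is needed, and no information is lost.

**Theorem 5** *Every channel with $d$ features and finite mutual information has a dictionary with*

$$H(W)\le\kappa I+C_d\log(2+I).$$

**Proof.** Section 5.3.

By (3), the factor $\kappa=1$ is optimal for $d\le2$. In that case both $H(W|X)$ and $H(W|Y)$ are $O(\log(2+I))$. For larger $d$ the factor must grow.

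**Theorem 6** *Let $k\ge2$ and $d=(k^2+3k-2)/2$. There are channels with $d$ features and arbitrarily large finite $I$ for which every dictionary satisfies $H(W)\ge kI-C_d$. In particular, the factor in Theorem 5 is optimal for $d=4$.*

**Proof.** Section 5.4.

### 3.3 General models

We now leave exponential families. A *model* $\mathcal K$ is any collection of nonnegative kernels $K(x,y)$, not all zero. Its *channels* are the probability distributions

$$p(x,y)=\alpha(x)K(x,y)\beta(y),\qquad K\in\mathcal K,$$

where $\alpha$ and $\beta$ are nonnegative and finitely supported. Thus the model fixes the shapes of the likelihood functions, and leaves free the frequencies of stimuli and responses.

Let $N(L,\delta)$ be the supremum of $N_c(\delta L)$ over channels of the model with $i\le L$. The *critical exponent* of the model is

$$\gamma(\mathcal K):=\sup_{\delta>0}\;\limsup_{L\to\infty}\frac{\log N(L,\delta)}{L}.$$

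We compare it with a quantity that involves no quantizers. Choose $K\in\mathcal K$, a list of at most $M$ stimuli $x_j$ (repetitions are allowed), and weights $w_j>0$. A response $y$ defines the posterior

$$P_y(j)=\frac{w_jK(x_j,y)}{\sum_l w_lK(x_l,y)},$$

provided the denominator is positive. Its *$k$-shortlist* is the set $\{j \mid P_y(j)\ge1/k\}$. Let $F_k(M)$ be the largest number of distinct $k$-shortlists that one weighted list can produce as $y$ varies. The *shortlist exponent* is

$$\sigma(\mathcal K):=\sup_{k\ge1}\;\limsup_{M\to\infty}\frac{\log F_k(M)}{\log M}.$$

**Theorem 7** *For every model, $\gamma(\mathcal K)=\sigma(\mathcal K)$. The value $+\infty$ is allowed.*

**Proof.** Section 5.5.

Thus $\gamma(\mathcal K)\le1$, which is the law of [11] on the exponential scale, holds exactly when $F_k(M)\le M^{1+o(1)}$ for every $k$. The closest earlier result is the shallow packing lemma [9]. It bounds packings of small sets, in a set system of bounded VC dimension, by counting small traces. Theorem 7 concerns real-valued likelihoods and the distortion (1), and needs no dimension hypothesis.

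## 4 Applications

### 4.1 Populations of tuned neurons

Consider finitely many neurons observed over a finite time window. Given $x$, let them fire as independent Poisson processes with integrable rates

$$\lambda_j(t|x)=\exp\big(\langle a(x),c_j(t)\rangle+e_j(t)\big),\qquad a(x)\in\mathbf R^d. \tag{4}$$

The full spike trains form a channel with $d$ features. Here $s(y)$ is the sum of $c_j(t)$ over all spikes. Von Mises tuning to a direction corresponds to $a(x)=(\cos x,\sin x)$. Gaussian tuning to a scalar corresponds to $a(x)=(x,x^2)$. Corollary 3 and Theorem 5 give the following.

**Corollary 8** *Consider independent Poisson neurons with von Mises tuning to a direction, or with Gaussian tuning to a scalar, without an additive baseline rate. There is an absolute constant $C$ such that $|I_N-J(\log N)|\le C$ for all $N$. If $I$ is finite, there is a dictionary with $H(W)\le I+C\log(2+I)$. The number of neurons, their centers, widths and gains, and the stimulus distribution are arbitrary.*

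The same conclusions hold for binary neurons with arbitrary fixed Ising couplings, if their fields are affine in two stimulus features.

Independence between neurons does not rescue the law when there are more features.

**Proposition 9** *For every even $d$ and $n\ge d$ there is a population (4) with $n$ equally likely stimuli, and hence $i\le\log n$, for which $N_c(1)\ge c_d\,n^{d/2}$.*

**Proof.** Section 5.4.

### 4.2 Joint quantization and repeated trials

**Corollary 10** *Let the channel have $d$ features and satisfy $i\le L$.*

1. *For $0<\epsilon\le1$ there are deterministic quantizers $X_N$ and $Y_N$ with $N\le C_de^{\kappa L}\epsilon^{-d}$ and $I(X_N;Y_N)\ge I-2\epsilon$.*
2. *If $Y^1,\dots,Y^m$ are conditionally independent responses to the same stimulus, then*
$$I(X;Y^1,\dots,Y^m)\le\kappa L+d\log m+C_d .$$

**Proof.** By symmetry, Theorem 2 applies to both variables. For part 1,

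$$I-I(X_N;Y_N)=I(X;Y|Y_N)+I(X;Y_N|X_N)\le I(X;Y|Y_N)+I(X;Y|X_N)\le2\epsilon .$$

For part 2, take $\epsilon=1/m$ and use $I(X;Y^1,\dots,Y^m)\le H(X_N)+m\,I(X;Y|X_N)$. □

### 4.3 Other likelihoods

Suppose that stimuli and responses are ordered and that $K$ has a monotone likelihood ratio. The quantiles of $P_y$ at levels $1/k,2/k,\dots,1$ are nondecreasing in $y$. So the vector of these quantiles takes at most $kM$ values. Every member of the $k$-shortlist is one of the quantiles. Hence $F_k(M)\le2^kkM$, and Theorem 7 gives $\gamma\le1$.

In contrast, the model of all log-concave likelihoods on the line has $\gamma=\infty$. Take the stimuli $1,\dots,M$ with weights $e^{\beta x^2}$. For a $k$-subset $S$, let $g_S$ interpolate $-x^2$ linearly between the points of $S$. Put $K(x,S)=e^{\beta g_S(x)}$ on the convex hull of $S$, and zero elsewhere. As $\beta\to\infty$ the posterior tends to the uniform law on $S$. So $F_{k+1}(M)\ge\binom Mk$ for every $k$.

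## 5 Analytical results

### 5.1 Brackets for the posterior densities

A *simplex* in $\mathbf R^D$ will mean an intersection of at most $D+1$ closed half-spaces which has nonempty interior. It may be unbounded. We use the following published result.

**Theorem 11 (Matoušek [18], shallow cutting lemma)** *Consider $n$ nonvertical hyperplanes in general position in $\mathbf R^D$, $D\ge2$. Let $k\le n$ and $1\le\rho\le n$. There is a family of at most*

$$C_D\,\rho^{\lfloor D/2\rfloor}(1+k\rho/n)^{\lceil D/2\rceil}$$

*simplices which covers every point having at most $k$ of the hyperplanes strictly above it, and such that the interior of each simplex meets at most $n/\rho$ of the hyperplanes.*

Fix a channel (2). Given $B\ge4$ and $z=(s,b)\in\mathbf R^{d+1}$, put

$$\varphi_z(x):=\min\big\{B,\ \exp(\langle a(x),s\rangle-A(x)-b)\big\}.$$

**Lemma 12** *Let $B\ge4$, $R>0$ and $0<\epsilon\le1$, and let*

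$$Z:=\Big\{z=(s,b)\ \Big|\ |s|\le R,\ \int\varphi_z\,d\pi\le2\Big\}.$$

*Then $Z$ is covered by at most $C_dB^{\kappa}\epsilon^{-(d+1)}$ simplices $\Delta$, each equipped with measurable functions $0\le f_\Delta\le g_\Delta$ such that*

$$f_\Delta\le\varphi_z\le g_\Delta\quad\text{for all }z\in\Delta\cap Z,\qquad\int(g_\Delta-f_\Delta)\,d\pi\le\epsilon .$$

**Proof.** Choose $\eta>0$ so small that $2e^\eta\le5/2$ and $(e^\eta-e^{-\eta})B\le\epsilon/2$. Give $x$ the law $\pi$, give $u$ Lebesgue measure on $(0,B)$, and give $\xi$ the uniform law on the ball of radius $\eta/R$ about the origin of $\mathbf R^d$. To $(x,u,\xi)$ associate the hyperplane

$$b=\langle a(x)+\xi,s\rangle-A(x)-\log u .$$

This defines a measure $\mu$ of total mass $B$ on hyperplanes. It is absolutely continuous in their $d+1$ coefficients.

Fix $x$ and $z$. The $(u,\xi)$-measure of the hyperplanes above $z$ is

$$\tilde\varphi_z(x)=E_\xi\min\big\{B,\ \exp(\langle a(x)+\xi,s\rangle-A(x)-b)\big\},$$

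whether "above" is read strictly or weakly. For $|s|\le R$,

$$e^{-\eta}\tilde\varphi_z\le\varphi_z\le e^{\eta}\tilde\varphi_z . \tag{5}$$

In particular, the hyperplanes above a point of $Z$ have $\mu$-mass at most $5/2$.

Consider the sets of hyperplanes lying strictly above a given point, and the sets of hyperplanes meeting the interior of a given simplex. These are semialgebraic sets of complexity bounded in terms of $d$. So they form a class of finite VC dimension. Draw $n$ independent hyperplanes from $\mu/B$. They are almost surely in general position. By the uniform law of large numbers [20], for large $n$ there is such a sample in which $B/n$ times the number of sampled hyperplanes in any set of the class is within $\epsilon/4$ of its $\mu$-mass.

Every point of $Z$ then has at most $k=\lfloor3n/B\rfloor$ sampled hyperplanes strictly above it. Apply Theorem 11 with $D=d+1$ and $\rho=4B/\epsilon$. We have $\lfloor D/2\rfloor=\kappa$ and $1+k\rho/n\le13/\epsilon$. So $Z$ is covered by at most $C_dB^\kappa\epsilon^{-(d+1)}$ simplices. The hyperplanes meeting the interior of any one of them have $\mu$-mass at most $B/\rho+\epsilon/4=\epsilon/2$.

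Let $\tilde f_\Delta(x)$ be the $(u,\xi)$-measure of the hyperplanes which lie weakly above all of $\Delta$. Let $\tilde g_\Delta(x)$ be the measure of those which do so or meet the interior of $\Delta$. A hyperplane strictly above a point of $\Delta$ is of one of these two kinds. Hence

$$\tilde f_\Delta\le\tilde\varphi_z\le\tilde g_\Delta\le B\quad(z\in\Delta),\qquad\int(\tilde g_\Delta-\tilde f_\Delta)\,d\pi\le\epsilon/2 .$$

By (5) and the choice of $\eta$, the functions $f_\Delta=e^{-\eta}\tilde f_\Delta$ and $g_\Delta=e^{\eta}\tilde g_\Delta$ have the required properties. □

### 5.2 Construction of the quantizer

We use the upper brackets as decoders. To save one power of $\epsilon$ we average over levels, a standard device in the study of arrangements.

**Proof of Theorem 2.** Put $B=4e^L$, and choose $R$ so that $L\Pr(|s(Y)|>R)\le\epsilon$. Take the simplices of Lemma 12.

Call $\Delta$ *active* at a number $c$ if $\int f_\Delta\,d\pi\le c\le\int g_\Delta\,d\pi$. Each simplex is active on an interval of length at most $\epsilon$. Averaging over $c\in[1,2]$, we find and fix a value $c$ at which at most $C_dB^\kappa\epsilon^{-d}$ simplices are active.

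Since $r>0$, the function

$$\tau\mapsto\int\min\{B,\tau r(x,y)\}\,d\pi(x)$$

increases continuously from $0$ toward $B$, and strictly so while it is below $B$. It therefore equals $c$ at a unique point $\tau(y)$, which is measurable in $y$. The function is at most $\tau$, so $\tau(y)\ge c$. Put

$$z(y):=\big(s(y),\,b(y)-\log\tau(y)\big).$$

Then $\int\varphi_{z(y)}\,d\pi=c$, and

$$\varphi_{z(y)}(x)\ge\min\{B,\,c\,r(x,y)\}\ge c\min\{e^L,r(x,y)\}.$$

If $|s(y)|\le R$, then $z(y)\in Z$. We assign $y$ to the first simplex $\Delta$ which contains $z(y)$. This simplex is active, so $c\le\int g_\Delta\,d\pi\le c(1+\epsilon)$. The probability density $G_\Delta=g_\Delta/\int g_\Delta\,d\pi$ therefore satisfies

$$\log G_\Delta(x)\ge\min\{\log r(x,y),L\}-\epsilon\qquad\text{for all }x.$$

All other responses form one additional class, with density $G=1$.

For any choice of probability densities $G_t$ with respect to $\pi$, nonnegativity of relative entropy gives $I(X;Y_N)\ge E\log G_{Y_N}(X)$. Consequently

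$$I(X;Y_N)\ge J(L)-\epsilon-L\Pr(|s(Y)|>R)\ge J(L)-2\epsilon .$$

Replacing $\epsilon$ by $\epsilon/2$ proves the theorem. □

### 5.3 Construction of the dictionary

We partition the region under the graph of $r$ into product sets. The idea of decomposing the region under a density is taken from Li and El Gamal [16], who use dyadic cubes. Our product sets come from the lower brackets.

**Proof of Theorem 5.** Given $(X,Y)$, let $U$ be uniform on $(0,r(X,Y))$. The law of $(X,U,Y)$ is the product measure $d\pi\,du\,d\nu$ restricted to

$$\Omega:=\{(x,u,y) \mid 0<u<r(x,y)\}.$$

Define the *level* $\ell=\max\{0,\lceil\log U\rceil\}$. Then $U\le e^\ell$ and $E\,\ell\le E\max\{i,0\}+1\le I+2$.

For integers $l,j\ge0$, apply Lemma 12 with

$$B=4e^l,\qquad\epsilon=\epsilon_{lj}:=2^{-j}(l+1)^{-3},$$

and with $R$ so large that $\Pr(|s(Y)|>R)\le\epsilon_{lj}$. If $|s(y)|\le R$, let $T_{lj}(y)$ be the first simplex containing $(s(y),b(y))$, which is a point of $Z$. The other responses form one class, with lower bracket $0$. Write $f_{lj}(x,t)$ for the lower bracket of class $t$. Then $f_{lj}(x,T_{lj}(y))\le\min\{B,r(x,y)\}$, and

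$$\iint\Big(\min\{B,r(x,y)\}-f_{lj}(x,T_{lj}(y))\Big)\,d\pi\,d\nu\le2\epsilon_{lj}. \tag{6}$$

The number $N_{lj}$ of classes satisfies

$$\log N_{lj}\le\kappa l+C_d\big(j+\log(l+2)\big). \tag{7}$$

Define the *stage* $S$ as the first $j$ for which $U<f_{\ell j}(X,T_{\ell j}(Y))$. By (6),

$$\Pr(\ell=l,\ S>j)\le2\epsilon_{lj}. \tag{8}$$

In particular, $S$ is finite almost surely. Set

$$W:=\big(\ell,\ S,\ T_{\ell0}(Y),\dots,T_{\ell S}(Y)\big).$$

The event $W=(l,j,t_0,\dots,t_j)$ is the product of two sets. The first consists of the pairs $(x,u)$ such that $u>0$ has level $l$, $\;u\ge f_{lm}(x,t_m)$ for all $m<j$, and $u<f_{lj}(x,t_j)$. The second consists of the responses with $T_{lm}(y)=t_m$ for all $m\le j$. This whole product lies in $\Omega$, because the lower brackets are at most $r$. Hence $(X,U)$ and $Y$ are independent given $W$, and $W$ is a dictionary.

It remains to bound the entropy. Give the value $(l,j,t_0,\dots,t_j)$ the weight

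$$(l+2)^{-2}\prod_{m=0}^{j}(2N_{lm})^{-1}.$$

These weights sum to at most 1. Therefore

$$H(W)\le E\big[2\log(\ell+2)+\log(2N_{\ell0})\big]+\sum_{l\ge0}\sum_{m\ge1}\Pr(\ell=l,\ S\ge m)\log(2N_{lm}).$$

By (7) and Jensen's inequality, the expectation is at most $\kappa(I+2)+C_d\log(I+4)$. By (7) and (8), the double sum is at most

$$C_d\sum_{l\ge0}\sum_{m\ge1}2^{-m}(l+1)^{-3}(l+m+1)\le C_d .$$

This proves the theorem. □

### 5.4 Lower bounds

On fixed finite alphabets, $I_N$ is a maximum over finitely many deterministic quantizers [11, Theorem 4]. So it is continuous in the joint law, uniformly in $N$. We may therefore analyze limits of channels with $d$ features.

**Proof of Theorem 4, part 1.** Let the stimuli be $1,\dots,n$, and let the responses be the $\kappa$-element subsets of the stimuli. Put

$$p(x,y)\propto\exp\Big(-\beta\prod_{j\in y}(x-j)^2\Big).$$

The product is a monic polynomial in $x$ of degree $2\kappa$. Its leading term depends only on $x$, and its constant term only on $y$. So this channel has the features $x,x^2,\dots,x^{2\kappa-1}$, and $2\kappa-1\le d$.

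As $\beta\to\infty$ the law tends to the uniform law on pairs with $x\in y$. In the limit both marginals are uniform and $i=I=\log(n/\kappa)$.

Take any quantizer for the limit. List the elements of $Y$ in an independent random order, as $X_1,\dots,X_\kappa$. Each pair $(X_j,Y_N)$ has the law of $(X,Y_N)$. Hence

$$\kappa H(X|Y_N)\ge H(X_1,\dots,X_\kappa|Y_N)\ge\kappa\log(n-\kappa+1)-\log N .$$

It follows that

$$I(X;Y_N)\le\frac{\log N}{\kappa}+\log\frac{n}{n-\kappa+1}.$$

The last term is strictly less than $\log2$. By continuity, all the assertions hold for large finite $\beta$. □

**Proof of Theorem 4, part 2.** For $d\ge2$ let $n=\lfloor e^L/5\rfloor$, and take the polar of a cyclic polytope [22]. This is a simple polytope in $\mathbf R^d$ with $n$ facets and $V\ge c_dn^{\lfloor d/2\rfloor}$ vertices. For $d=1$ take a segment, with $n=V=2$. For each facet $f$, let $h_f$ be an affine function which vanishes on $f$ and is positive inside the polytope. At a vertex, the $d$ functions which vanish there form a system of affine coordinates.

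Put $m=\lfloor1/(64d\epsilon)\rfloor$. The stimuli are the pairs $(f,j)$ with $1\le j\le2m$. A response $y$ consists of a vertex $v$ and integers $l_f\in\{m+1,\dots,2m\}$, one for each facet $f$ containing $v$. There are $F=Vm^d$ responses.

Define $s(y)\in\mathbf R^d$ by the equations $h_f(s(y))=\beta^{-l_f-1/2}$ for $f\ni v$. Set

$$p\big((f,j)\,|\,y\big)\propto\exp\big(-\beta^{j}h_f(s(y))\big).$$

The exponent is affine in $s(y)$. So every law of $Y$ gives a channel with $d$ features.

As $\beta\to\infty$, the point $s(y)$ tends to $v$. The posterior tends to the uniform law $P_y$ on

$$\{(f,j) \mid f\ni v,\ j\le l_f\}.$$

These sets are distinct, and have between $dm$ and $2dm$ elements.

Spread half of the probability of $Y$ uniformly over all responses. For each facet $f$, add probability $1/(2n)$ to one response whose vertex lies on $f$ and whose integers all equal $2m$. In the limit every stimulus has probability at least $1/(4ndm)$, so $r\le4n$. For large $\beta$ we thus have $r\le5n\le e^L$.

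Write $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Then $\mathrm{Hel}$ is a metric and $KL\ge\mathrm{Hel}^2$. Distinct responses satisfy $\mathrm{Hel}^2(P_y,P_{y'})\ge1/(2dm)$. So for any distribution $Q$, at most one response has $KL(P_y\|Q)<1/(8dm)$.

If $N\le F/2$, at least $F/2$ responses have divergence at least $1/(8dm)$ from every class posterior. Each has probability at least $1/(2F)$. By (1), in the limit,

$$D_I\ge\frac1{32dm}\ge2\epsilon .$$

For large finite $\beta$ it follows that $N_c(\epsilon)>F/2\ge c_de^{\lfloor d/2\rfloor L}\epsilon^{-d}$. □

**Proof of Theorem 6.** Let $X=(V,Z)\in\mathbf R^{k-1}\times\mathbf R$, $\;M\in\mathbf R^{k-1}$ and $\xi\in\mathbf R$ be independent standard Gaussians. For $0<\delta\le1$ put

$$Y=(M,G),\qquad G=Z-\langle M,V\rangle+\delta\xi .$$

The response is one noisy linear measurement, together with its randomly chosen receptive field.

The terms of $(z-\langle m,v\rangle-g)^2$ which involve both variables are multiples of $\langle m,v\rangle^2$, $z\langle m,v\rangle$, $g\langle m,v\rangle$ and $zg$. They require $k(k-1)/2+2(k-1)+1=d$ features. With $h$ denoting differential entropy,

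$$I=\tfrac12E\log\Big(1+\frac{1+|M|^2}{\delta^2}\Big)=\log\frac1\delta+O_k(1),\qquad h(X,Y)=k\log(2\pi e)+\log\delta .$$

Let $W$ be a dictionary of finite entropy, and condition on $W=w$. Write $V=\bar v+V'$ and $M=\bar m+M'$, where $\bar v,\bar m$ are the conditional means. Then

$$Z-\langle M,V\rangle-G=\big(Z-\langle\bar m,V\rangle\big)-\big(G+\langle M',\bar v\rangle\big)-\langle M',V'\rangle .$$

By conditional independence the three terms are uncorrelated. So each has variance at most $e_w$, the conditional second moment of the left side. Note that $E\,e_W=\delta^2$.

Let $\Sigma_M,\Sigma_V$ be the conditional covariance matrices. The third variance is $\mathrm{tr}(\Sigma_M\Sigma_V)$. The eigenvalues of this product are nonnegative, so $\det\Sigma_M\det\Sigma_V\le e_w^{k-1}$. Apply the Gaussian maximum entropy bound to $V$, to $M$, and to the first two terms. Shears preserve differential entropy, so

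$$h(X,Y|W=w)\le k\log(2\pi e)+\tfrac{k+1}2\log e_w .$$

Jensen's inequality now gives

$$H(W)\ge h(X,Y)-h(X,Y|W)\ge k\log(1/\delta)\ge kI-C_d .$$

Letting $\delta\to0$ makes $I$ arbitrarily large. □

**Lemma 13** *Let the stimulus set be finite. Suppose that $F$ responses each have probability at least $a/F$, and that their sets $S(y)=\{x \mid p(x|y)\ge1/k\}$ are distinct. If a quantizer has $D_I\le D$, then*

$$N\ge\tfrac12F\exp\big(-k^2(2D/a+2)\big).$$

**Proof.** Put $D'=2D/a$. By (1) and Markov's inequality, at least half of these responses have $KL(p(\cdot|y)\|Q)\le D'$ for some class posterior $Q$. For $x\in S(y)$, merge all the other stimuli into one. Data processing gives

$$D'\ge\frac1k\log\frac1{Q(x)}-\log2 .$$

So $Q(x)\ge e^{-k(D'+1)}$. For each $Q$, at most $e^{k(D'+1)}$ stimuli satisfy this. Since $|S(y)|\le k$, one class accounts for at most $(1+e^{k(D'+1)})^k\le e^{k^2(D'+2)}$ responses. □

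**Proof of Proposition 9.** Here $\kappa=d/2$. Let $X$ be uniform on $\{1,\dots,n\}$. For each of the $F=\binom n\kappa$ subsets $S$ of size $\kappa$, take one neuron, observed for unit time, with rate

$$\lambda_S(x)=\binom{n-1}{\kappa-1}^{-1}\exp\Big(-\beta\prod_{j\in S}(x-j)^2\Big).$$

This has the form (4) with $a(x)=(x,\dots,x^d)$. The spike counts are a sufficient statistic, so we may take them as the response without changing $I_N$.

As $\beta\to\infty$, the total rate tends to 1 for every stimulus. Consider the response consisting of a single spike from neuron $S$. Its probability tends to $e^{-1}/F$, and its posterior tends to the uniform law on $S$. For large $\beta$, Lemma 13 applies with $a=1/3$, $k=\kappa+1$ and $D=1$. □

### 5.5 The critical exponent of a model

**Proof of Theorem 7.** We first show that $\gamma\ge\sigma$. Take a weighted list of $M'\le M$ stimuli, and $F=F_k(M)$ responses with distinct $k$-shortlists. Spread half of the probability of $Y$ uniformly over these responses. For each index $j$, add probability $1/(2M')$ to one of them which maximizes $P_y(j)$. Given $Y=y$, draw $j$ from $P_y$.

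The probability of $j$ is then at least $\max_yP_y(j)/(2M)$. Hence $i\le L:=\log(2M)$. Replacing $j$ by $x_j$ gives a channel of the model. This changes neither $i$ nor $I_N$, since the law of $Y$ given $j$ depends only on $x_j$. Lemma 13 with $a=1/2$ yields

$$\log N(L,\delta)\ge\log F_k(M)-k^2(4\delta L+2)-\log2 .$$

Divide by $L$ and let $M\to\infty$. Then let $\delta\to0$ and take the supremum over $k$.

We now show that $\gamma\le\sigma$, assuming $\sigma<\infty$. We label each response by $m$ samples from its posterior, drawn by rejection from a common random list, as in channel simulation [12].

Fix $0<\delta\le1$, and put

$$m=\Big\lceil\frac{3(\sigma+1)}\delta\Big\rceil,\qquad\eta=\frac\delta{18m},\qquad b=\frac{2m}{\eta^2},\qquad k=\lceil mb\rceil+2 .$$

These numbers do not depend on $L$. Take a channel of the model with $r\le e^L$, where $L\ge1$. Put

$$M=\lceil me^L/\eta\rceil\le2me^L/\eta,\qquad V=b(1+L+\log b).$$

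*The quantizer.* Let $\omega=(x_j,u_j)_{j\ge1}$ be an i.i.d. sequence, independent of $(X,Y)$. Here $x_j$ has law $\pi$, and $u_j$ is independent of it and uniform on $(0,e^L)$. Put

$$v_j(y):=r(x_j,y)/u_j .$$

Up to a factor depending only on $y$, this equals $w_jK(x_j,y)$, with positive weights $w_j$ that do not depend on $y$.

For fixed $y$ we have $\Pr(v_j\ge t)\le e^{-L}/t$, with equality when $t\ge1$. Integration gives

$$E\min\{v_j,b\}\le e^{-L}(1+L+\log b).$$

Let $S(y)=\{j_1<\dots<j_m\}$ consist of the first $m$ indices with $v_j(y)\ge1$. The gaps between these indices are independent and geometric with mean $e^L$. The stimuli $X_l:=x_{j_l}$ are independent samples from $p(\cdot|y)$.

Call $y$ *good* for $\omega$ if

$$j_m\le M,\qquad\max_{j\le M}v_j(y)\le b,\qquad\sum_{j\le M}\min\{v_j(y),b\}\le V .$$

By Markov's inequality and the union bound, each condition fails with probability at most $\eta$. Let $T=S(Y)$ if $Y$ is good, and let $T$ be a fixed extra symbol otherwise. For each $\omega$ this is a deterministic quantizer.

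*The number of classes.* We use the thinning argument of Clarkson and Shor [6]. Fix $\omega$, and keep each index $j\le M$ independently with probability $1/V$.

For a good $y$, all of $S(y)$ is kept with probability $V^{-m}$. Independently, the other kept values $v_j(y)$ have a sum of mean at most 1. That sum is at most 2 with probability at least $1/2$. When both events occur, each member of $S(y)$ has posterior weight at least $1/(mb+2)$ in the thinned list. So $S(y)$ is contained in a $k$-shortlist of that list.

The thinned list has at most $F_k(M)$ shortlists, each with at most $2^k$ subsets. Taking expectations, $T$ has at most

$$N:=1+2^{k+1}V^mF_k(M)$$

values. Since $V=O(L)$ and $\log M=L+O(1)$,

$$\limsup_{L\to\infty}\frac{\log N}{L}\le\sigma . \tag{9}$$

*The distortion.* Write $S=S(Y)$. Under the geometric law of the gaps, the negative log-probability of $S$ is at most $mL+2e^{-L}j_m$. We use this as a code length when $Y$ is not good. Since $E\,j_m=me^L$,

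$$H(S|T,\omega)\le3\eta mL+2m=:H_0 .$$

The samples $X_1,\dots,X_m$ are functions of $(S,\omega)$, and $\omega$ is independent of $(X,Y)$. Therefore

$$I(Y;X_1,\dots,X_m)\le H(S|\omega)\le\log N+H_0, \tag{10}$$

$$I(X;T|\omega)\ge I(X;S|\omega)-H_0\ge I(X;X_1,\dots,X_m)-H_0 . \tag{11}$$

Given $Y$, the variables $X,X_1,\dots,X_m$ are i.i.d. The chain rule, used as in Bayesian prediction [1], gives

$$I(Y;X_1,\dots,X_m)=\sum_{l=0}^{m-1}\big(H(X|X_1,\dots,X_l)-H(X|Y)\big)\ge m\big(I-I(X;X_1,\dots,X_m)\big).$$

Combining this with (10) and (11),

$$I-I(X;T|\omega)\le\frac{\log N}m+2H_0 .$$

By (9), $\log N\le(\sigma+1)L$ for large $L$. The right side is then at most $2\delta L/3+4m$, which is at most $\delta L$ for large $L$. These thresholds do not depend on the channel.

So some $\omega$ gives a quantizer with $D_I\le\delta L$, and $N(L,\delta)\le N$. Now (9) shows that $\gamma\le\sigma$. □

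## 6 Discussion and Conclusions

We asked whether the information carried by a neural population determines the number of classes needed to describe its code. The answer has three parts.

- For exponential families with one or two features, the optimal information is the clipped information, up to an absolute constant. There is also an exact dictionary whose entropy is close to $I$.
- With $d$ features and peak information density $L$, the logarithm of the critical size at a fixed tolerance is $\lceil d/2\rceil L+O(1)$ in the worst case. The number of neurons does not enter.
- For a general model closed under reweighting, the critical exponent is the growth exponent of the number of posterior shortlists.

These results bear on how an information curve should be read. If the optimal curve falls more than an absolute constant below $J(\log N)$, no exponential family with two features can describe the channel. A curve which rises more slowly than $\log N$ need not be close to saturation: in Theorem 4 the rise continues until $N$ is about $e^{\lceil d/2\rceil I}$.

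The constants depend on $d$, and we have not estimated them. The theorems therefore concern a fixed number of features. They do not give useful bounds for long words with a fresh stimulus in every letter, where $d$ grows with the word length.

Two questions remain open here. For odd $d$, each exponent in Theorem 2 is optimal, but we have not shown that they are attained together. For dictionaries, we have found the optimal factor only for $d=1,2,4$. For large $d$, Theorems 5 and 6 place it between $\sqrt{2d}-O(1)$ and $\lceil d/2\rceil$.
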